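# THE SHARP STEP SIZE AND ITERATION COUNT OF THE LINEARIZED BREGMAN ITERATION FOR LARGE THRESHOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Osher and Shen proved that the linearized Bregman iteration for $\min\{\|u\|_1:Au=f\}$, with surjective $A$ and threshold $\mu$, converges for step sizes $\delta<1/\|AA^T\|$. Later work gave the range $\delta<2/\|AA^T\|$ and a linear rate that degenerates as $\mu\to\infty$. We prove convergence for every $\delta<2/\Lambda$, provided that $\mu/\|f\|$ is large enough. Here $\Lambda\le\|AA^T\|$ is the largest squared norm of a submatrix of $A$ that is active at a vertex of the dual polytope. There is no matrix for which this bound can be increased. In the same regime, the distances from the iterates to the inverse scale space flow, summed over all steps, are at most $C\|f\|$, where $C$ depends only on $A$ and $\delta$. Consequently, for fixed $A$, $\delta$ and $f\ne0$, a small accuracy $\varepsilon$ takes $t^*\mu+O(\log(1/\varepsilon))$ iterations, where $t^*$ is the stopping time of the flow and the remainder is uniform in large $\mu$. No sparsity, incoherence or uniqueness is assumed.

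## 1. Introduction

Throughout, $A\in\mathbb R^{m\times n}$ has rank $m<n$, the vector $f\in\mathbb R^m$ is nonzero, and $\|\cdot\|$ is the Euclidean or spectral norm. For the basis pursuit problem

$$\min_{u\in\mathbb R^n}\{\|u\|_1:Au=f\},\tag{1.1}$$

the linearized Bregman iteration of [18] starts from $u^0=v^0=0$ and computes

$$v^{k+1}=v^k+A^T(f-Au^k),\qquad u^{k+1}=\delta T_\mu(v^{k+1}).\tag{1.2}$$

The operator $T_\mu$ replaces each entry $s$ by $\operatorname{sgn}(s)\max(|s|-\mu,0)$. We call $\mu>0$ the threshold and $\delta>0$ the step size.

The main theorem of Cai, Osher and Shen [4] states that, for $\delta<1/\|AA^T\|$, the iterates converge to the solution $u_\mu^*$ of

$$\min_{u\in\mathbb R^n}\Big\{\mu\|u\|_1+\frac1{2\delta}\|u\|^2:Au=f\Big\}.\tag{1.3}$$

It also states that, as $\mu\to\infty$, $u_\mu^*$ tends to $u_1$, the solution of (1.1) of least Euclidean norm. Large thresholds are therefore the relevant ones for (1.1). Yin [17] enlarged the range of step sizes to $\delta<2/\|AA^T\|$, and global linear convergence was proved in [11, 19]. For fixed $A$, $\delta$ and $f$, the contraction factors in those papers are $1-O(1/\mu)$, so their iteration bounds contain the product $\mu\log(1/\varepsilon)$.

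This paper determines both the range of step sizes and the number of iterations for large thresholds. Let $\Lambda$ be the largest value of $\|A_S\|^2$, where $A_S$ consists of the columns whose constraints are active at a vertex of $\{y:\|A^Ty\|_\infty\le1\}$. Suppose that $\delta<2/\Lambda$ and that $\mu\delta/\|f\|$ exceeds a constant depending only on $A$. We prove that

$$\sum_{k=0}^\infty\|u^k-U(k/\mu)\|\le C(A,\delta)\,\|f\|.\tag{1.4}$$

Here $U$ is the least-norm inverse scale space flow, a piecewise constant path that reaches $u_1$ at a finite time $t^*$ and stays there. The estimate covers the whole trajectory, and its right side does not depend on $\mu$. We deduce that, for fixed $f$, the iteration count is $t^*\mu+O(\log(1/\varepsilon))$, with upper and lower bounds that agree in the leading constant. For $\delta<2/\|AA^T\|$, a version of (1.4) holds for every $\mu>0$.

The bound $2/\Lambda$ can exceed $2/\|AA^T\|$ by an arbitrarily large factor, and it is sharp for each $A$. Indeed, for all but countably many $\delta\ge2/\Lambda$, there are data with arbitrarily large $\mu/\|f\|$ for which (1.2) does not converge.

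Our constants depend on the matrix, and our bound for $C(A,\delta)$ is at least exponential in the dimension. For moderate $\mu$, the estimates of [11, 19] may therefore be numerically smaller.

## 2. Background and Main Results

We review the earlier results, introduce the polytope and the flow, and then state the theorems.

### 2.1. Known convergence results

Put $\Psi(y)=\delta T_\mu(A^Ty)$. Then $v^k=A^Ty^k$, where

$$y^0=0,\qquad u^k=\Psi(y^k),\qquad y^{k+1}=y^k+f-A\Psi(y^k).\tag{2.1}$$

This is the gradient method for the dual of (1.3); see [4, 17]. Let $\omega$ be the smallest modulus of a nonzero entry of $u_\mu^*$. The next two results are quoted for comparison and are not used in our proofs.

**Proposition 2.1** ([4, 17]; see also [6]). *If $\delta<2/\|AA^T\|$, then $u^k\to u_\mu^*$. Moreover, $u_\mu^*=u_1$ for all sufficiently large $\mu$.*

**Proposition 2.2** ([11, 19]). *If $\delta=1/\|AA^T\|$, each step multiplies the distance from $y^k$ to the dual solution set by at most $\big(1-c\,\omega/(\omega+2\mu\delta)\big)^{1/2}$, where $c>0$ depends only on $A$.*

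The closest work to ours is that of Osher, Ruan, Xiong, Yao and Yin [15]. They assume an irrepresentable condition, which confines the iterates to the support $S$ of a sparse signal. Under that condition, their Theorem 4.2 restricts the step size through $\|A_S\|$ alone and bounds the time of sign recovery. They also suggest that the continuous-time version of (1.2) may approach the inverse scale space flow exponentially fast.

Zhang and Yin [19] observed that gradient methods need a Lipschitz bound only along certain segments. The inverse scale space flow is obtained as a limit of other mirror flows in [2]. Kicking [14], adaptive steps [13] and extrapolation [9] change the iteration, whereas we study (1.2) as it stands.

### 2.2. The dual polytope

Let $a_1,\dots,a_n$ be the columns of $A$, and let $A_S$ be the submatrix with columns in $S$, with $\|A_\emptyset\|=0$. Define

$$P=\{y:\|A^Ty\|_\infty\le1\},\qquad S(y)=\{i:|\langle a_i,y\rangle|\ge1\},$$

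$$\Lambda(\tau)=\max_{y\in(1+\tau)P}\|A_{S(y)}\|^2\quad(\tau\ge0),\qquad\Lambda=\Lambda(0).$$

The polyhedron $P$ is bounded, the value $\Lambda$ is attained at a vertex, and $\Lambda\le\Lambda(\tau)\le\|AA^T\|$.

Say that $y'\in P$ *covers* $y\in\mathbb R^m$ if $\langle a_i,y'\rangle=\operatorname{sgn}\langle a_i,y\rangle$ for all $i\in S(y)$. In that case $S(y)\subset S(y')$. Each $y'\in P$ covers all points of some open ball around it. By compactness, we can fix $\tau_0=\tau_0(A)>0$ such that every point of $(1+\tau_0)P$ is covered by a point of $P$. In particular,

$$\Lambda(\tau)=\Lambda\qquad(0\le\tau\le\tau_0).\tag{2.2}$$

Let $\chi$ be the maximum of $1/\sigma_{\min}(A_S)$ over the nonempty sets $S$ of linearly independent columns. Put $\kappa=\chi\|A\|\ge1$. If $a$ is a longest column, then $a/\|a\|^2$ lies in $P$ and makes the constraint of $a$ active. Hence

$$\chi^{-2}\le\|a_i\|^2\le\Lambda\qquad\text{whenever }a_i\ne0.\tag{2.3}$$

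As an example, take $m=2$ and $a_i=(\cos(\pi i/n),\sin(\pi i/n))^T$. Then $AA^T=\frac n2I$, the set $P$ is a regular $2n$-gon, and $\Lambda=1+\cos(\pi/n)$. Thus $2/\|AA^T\|=4/n$, while $2/\Lambda>1$.

### 2.3. The inverse scale space flow

Write $\Phi_\mu(g)$ for the solution of (1.3) with $g$ in place of $f$. Write $\Phi_\infty(g)$ for the least-norm solution of (1.1) with data $g$.

Let $N(Y)$ be the normal cone of $P$ at $Y\in P$. It is generated by the vectors $\langle a_i,Y\rangle a_i$ with $i\in S(Y)$. If $g\in N(Y)$ and $w=\Phi_\infty(g)$, then linear programming duality gives $\|w\|_1=\langle g,Y\rangle=\langle w,A^TY\rangle$. Therefore

$$\langle a_i,Y\rangle=\operatorname{sgn}w(i)\qquad\text{whenever }w(i)\ne0.\tag{2.4}$$

Start from $t_0=0$ and $Y_0=0$. Given $Y_j$, let $g_j$ be the projection of $f$ onto $N(Y_j)$, and put $R_j=f-g_j$. If $R_j=0$, stop and set $J=j$, $t^*=t_J$ and $t_{J+1}=\infty$. Otherwise set

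$$t_{j+1}=\max\{t:Y_j+(t-t_j)R_j\in P\},\qquad Y_{j+1}=Y_j+(t_{j+1}-t_j)R_j.$$

This construction and its finiteness are due to Burger, Möller, Benning and Osher [3]; see also [12]. We give the short proof in the form needed here.

**Proposition 2.3** ([3]). *The construction stops with $1\le J\le3^n$. The times $t_j$ increase strictly and the norms $\|R_j\|$ decrease strictly. Moreover, $\|g_j\|,\|R_j\|\le\|f\|$ for all $j$, and $g_j\in N(Y_{j+1})$ for $j<J$.*

*Proof.* We have $g_0=0$ and $R_0=f\ne0$. By Moreau's decomposition, $R_j$ is orthogonal to $g_j$ and lies in the tangent cone of $P$ at $Y_j$. This gives the norm bounds. Since $P$ is a polytope, it also gives $t_j<t_{j+1}<\infty$ when $R_j\ne0$.

Next, $\langle g_j,Y_{j+1}\rangle=\langle g_j,Y_j\rangle=\max_{y\in P}\langle g_j,y\rangle$, so $g_j\in N(Y_{j+1})$. Hence $\|R_{j+1}\|\le\|R_j\|$. Equality would force $R_{j+1}=R_j$, but $R_j$ is not tangent to $P$ at $Y_{j+1}$. So no normal cone occurs twice, and there are at most $3^n$ normal cones. ∎

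For $t\in[t_j,t_{j+1})$, put

$$Y(t)=Y_j+(t-t_j)R_j,\qquad g(t)=g_j,\qquad U(t)=\Phi_\infty(g_j).$$

By (2.4), the pair $U$ and $p=A^TY$ solves the inverse scale space equations

$$p'=A^T(f-AU),\qquad p\in\partial\|U\|_1,\qquad p(0)=0,$$

where $p'$ is the right derivative. The flow does not depend on $\mu$ or $\delta$. For $t\ge t^*$ we have $g(t)=f$ and $U(t)=u_1$.

### 2.4. Main results

Let $K(\varepsilon)$ be the least integer $K\ge0$ such that $\|u^k-u_1\|\le\varepsilon$ for all $k\ge K$. We use the convention $0^0=1$.

**Theorem 2.4 (Main Theorem).** *Assume that*

$$\delta L<2,\qquad\text{where }L=\Lambda\Big(\frac{4\chi\|f\|}{\mu\delta}\Big),\tag{2.5}$$

*and put $\rho=\big(1-\delta(2-\delta L)/\chi^2\big)^{1/2}\in[0,1)$. Then $u^k\to u_\mu^*$, and the following hold with a constant $C$ depending only on $A$ and $\delta$.*

*(i) The total deviation from the flow is bounded:*

$$\sum_{k=0}^\infty\big\|u^k-\Phi_\mu(g(k/\mu))\big\|\le C\|f\|,\qquad\sup_{k\ge0}\|y^k-\mu Y(k/\mu)\|\le C\|f\|.$$

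*(ii) With $k^*=t^*\mu+C\|f\|/\omega$, we have $\|u^k-u_\mu^*\|\le\omega\rho^{\,k-k^*}$ for all $k\ge k^*$.*

*If in addition $\mu\delta\ge\chi\|f\|/\tau_0$, then $\Phi_\mu(g(t))=U(t)$ for all $t$. In particular $u_\mu^*=u_1$, and the following also hold.*

*(iii) For $0<\varepsilon\le\omega/2$,*

$$|K(\varepsilon)-t^*\mu|\le C\Big(\frac{\|f\|}\omega+\log\frac\omega\varepsilon\Big).$$

*(iv) There is $h>0$, depending only on $A$, $\delta$ and $f$, such that for $0\le j<J$,*

$$\|u^k-U(t_j)\|\le\|U(t_j)\|\,\rho^{\,k-\mu t_j-h}\qquad\text{whenever }\mu t_j+h\le k\le\mu t_{j+1}-h.$$

Condition (2.5) holds for every $\mu$ and $f$ if $\delta<2/\|AA^T\|$. So the theorem contains Proposition 2.1, and with it the main theorem of [4]. By (2.2), all of its hypotheses also hold if

$$\delta<2/\Lambda\qquad\text{and}\qquad\mu\delta\ge4\chi\|f\|/\tau_0,\tag{2.6}$$

and then (i) gives (1.4).

Fix $f$, a step size $\delta<2/\Lambda$, and a time $t>0$ different from all the $t_j$. Parts (ii) and (iv) show that $u^{\lfloor\mu t\rfloor}\to U(t)$ exponentially fast in $\mu$. This is the discrete counterpart of the behavior suggested in [15].

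The number $2/\Lambda$ in (2.6) cannot be increased, however large $\mu/\|f\|$ is required to be.

**Theorem 2.5.** *For every $A$ there are a nonempty open cone $\mathcal C\subset\mathbb R^m$, a constant $c>0$ and a countable set $E\subset\mathbb R$ with the following property. If $\delta\ge2/\Lambda$, $\delta\notin E$ and $\mu>0$, then $\{u^k\}$ fails to converge for almost every $f\in\mathcal C$ with $\|f\|\le c\mu\delta$.*

The proof of Theorem 2.4 uses the known fact that products of finitely many paracontracting matrices have trajectories of uniformly bounded length [16]; see also [7]. Krejčí and Vladimirov [10] used this kind of property to prove Lipschitz continuity of polyhedral Skorokhod maps in $W^{1,1}$, following Desch and Turi [5]. The step that makes it applicable to (1.2) is Lemma 3.5. That lemma turns the flow into an approximate orbit of (2.1) whose total defect is bounded independently of $\mu$.

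## 3. Proof of the Main Results

We begin with estimates for the dual solution sets. We then show that the difference of two orbits obeys a switched linear recursion with summable output. Next we construct the approximate orbit, and check that both orbits stay in a region where the step size is stable. The theorems follow by comparing the two orbits.

The optimality conditions for (1.3) say that $w=\Phi_\mu(g)$ if and only if $Aw=g$ and $w=\Psi(y)$ for some $y$. Hence, for $w=\Phi_\mu(g)$, the set

$$Q(g)=\{y:A\Psi(y)=g\}=\{y:\Psi(y)=w\}=\{y:A^Ty\in B(g)\}$$

is a nonempty convex polyhedron. Here $B(g)$ is the box whose $i$th factor is $\{\mu\operatorname{sgn}w(i)+w(i)/\delta\}$ if $w(i)\ne0$, and $[-\mu,\mu]$ otherwise.

The first lemma adapts two classical estimates, the bound for weighted least squares [1] and Hoffman's bound [8].

**Lemma 3.1.** *For all $y,y',g\in\mathbb R^m$,*

$$\|\Psi(y)-\Psi(y')\|\le\chi\|A\Psi(y)-A\Psi(y')\|,\tag{3.1}$$

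$$\operatorname{dist}(y,Q(g))\le\chi\operatorname{dist}(A^Ty,B(g)).\tag{3.2}$$

*Proof.* Let $x=\Psi(y)-\Psi(y')$ and $c=A^T(y-y')$. Soft thresholding is nondecreasing, so $x(i)c(i)>0$ whenever $x(i)\ne0$. Let $X$ be the set of $x'$ that vanish off the support of $x$ and satisfy $Ax'=Ax$ and $x'(i)x(i)\ge0$ for all $i$. For $x'\in X$,

$$\sum_i|x'(i)|\,|c(i)|=\langle x',c\rangle=\langle Ax,y-y'\rangle.$$

Thus $X$ is a bounded polyhedron. Each of its vertices is supported on linearly independent columns, and so has norm at most $\chi\|Ax\|$. Since $x\in X$, (3.1) follows.

For (3.2), let $\bar y$ be the point of $Q(g)$ nearest to $y$. Regard each equality in the definition of $Q(g)$ as two inequalities. Then $y-\bar y$ is a nonnegative combination of the outer normals $\pm a_i$ active at $\bar y$. By Carathéodory's theorem, the normals used may be taken linearly independent. So $y-\bar y=A\lambda$, where $\|\lambda\|\le\chi\|y-\bar y\|$ and $\langle\lambda,b-A^T\bar y\rangle\le0$ for all $b\in B(g)$. For every such $b$,

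$$\|y-\bar y\|^2=\langle\lambda,A^Ty-A^T\bar y\rangle\le\langle\lambda,A^Ty-b\rangle\le\chi\|y-\bar y\|\,\|A^Ty-b\|.\qquad∎$$

Taking $y'=0$ in (3.1) gives

$$\|\Psi(y)\|\le\chi\|A\Psi(y)\|,\qquad\|A^Ty\|_\infty\le\mu+\frac\chi\delta\|A\Psi(y)\|.\tag{3.3}$$

The first assertion of the next lemma is a uniform version of the exact regularization property [6, 17].

**Lemma 3.2.** *If $\mu\delta\ge\chi\|g\|/\tau_0$, then $\Phi_\mu(g)=\Phi_\infty(g)$. For every $\mu>0$, $Y\in P$ and $g\in N(Y)$,*

$$\operatorname{dist}(\mu Y,Q(g))\le C_1\|g\|,\qquad C_1=\frac{\chi^2}\delta\Big(1+\frac{2\sqrt n}{\tau_0}\Big).$$

*Proof.* Let $w=\Phi_\mu(g)$ and $y\in Q(g)$. By (3.3), $\|w\|\le\chi\|g\|$.

Suppose that $\mu\delta\ge\chi\|g\|/\tau_0$. Then $y/\mu\in(1+\tau_0)P$ by (3.3), so $y/\mu$ is covered by some $y'\in P$. In particular, $\langle a_i,y'\rangle=\operatorname{sgn}w(i)$ on the support of $w$. Every solution of $Au=g$ therefore satisfies $\|u\|_1\ge\langle g,y'\rangle=\|w\|_1$. So $w$ solves the basis pursuit problem with data $g$. Since it also minimizes the objective of (1.3), it is the least-norm solution. If $g\in N(Y)$, then (2.4) gives $\operatorname{dist}(\mu A^TY,B(g))=\|w\|/\delta$.

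If instead $\mu<\chi\|g\|/(\delta\tau_0)$, we use the trivial bound $\operatorname{dist}(\mu A^TY,B(g))\le2\mu\sqrt n+\|w\|/\delta$. In both cases (3.2) completes the proof. ∎

In the next two lemmas, $L>0$ is any number with $\delta L<2$, and $\theta=\delta(2-\delta L)$. Call an index set $S$ *stable* if $\|A_S\|^2\le L$. Call a point $y$ stable if $S(y/\mu)$ is stable. Let $I_S$ be the coordinate projection onto $S$, and define

$$\mathcal D=\operatorname{conv}\{I_S:S\text{ stable}\},\qquad M_D=I-\delta ADA^T.$$

**Lemma 3.3.** *For $D\in\mathcal D$ and $e\in\mathbb R^m$,*

$$\|M_De\|^2\le\|e\|^2-\theta\|DA^Te\|^2.\tag{3.4}$$

*If all points of the segment $[y,y']$ are stable, then $\Psi(y)-\Psi(y')=\delta DA^T(y-y')$ for some $D\in\mathcal D$.*

*Proof.* The matrix $G=ADA^T$ satisfies $0\preceq G\preceq LI$, so $\|M_De\|^2\le\|e\|^2-\theta\langle Ge,e\rangle$. Since $D^2\preceq D$, we have $\langle Ge,e\rangle\ge\|DA^Te\|^2$. This proves (3.4).

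For the second assertion, integrate the derivative of the piecewise affine map $\Psi$ along $y_s=y'+s(y-y')$. This gives the formula with $D=\int_0^1I_{S(y_s/\mu)}\,ds\in\mathcal D$. ∎

Inequality (3.4) controls only a sum of squares. The next lemma controls the sum of the norms. It is a version of the bounded length property of [7, 16], and we prove it in full.

**Lemma 3.4.** *There is $\Gamma=\Gamma(A,\delta,L)$ such that every sequence $e^{k+1}=M_{D_k}e^k+\xi^k$ with $D_k\in\mathcal D$ satisfies*

$$\sum_{k\ge0}\|D_kA^Te^k\|\le\Gamma\Big(\|e^0\|+\sum_{k\ge0}\|\xi^k\|\Big).$$

*Proof.* A *run* consists of stable sets $S_0,\dots,S_{l-1}$ and vectors satisfying $x^{k+1}=(I-\delta A_{S_k}A_{S_k}^T)x^k$. Its *cost* is $\sum_{k<l}\|A_{S_k}^Tx^k\|$. Its *span* $W$ is the span of the columns indexed by these sets, and $\Pi_W$ is the orthogonal projection onto $W$. Each step is nonexpansive, preserves $W$, and is the identity on $W^\perp$.

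*Step 1.* Put $\beta_d=\theta\|A\|^2\kappa^{-2d}$, which is nonincreasing in $d$. We claim that a run with $\dim W=d$ satisfies

$$\|x^0\|^2-\|x^l\|^2\ge\beta_d\|\Pi_Wx^l\|^2.\tag{3.5}$$

This is trivial for $d=0$. For $d\ge1$, let $k$ be the first index for which $S_0,\dots,S_k$ have span $W$. Let $W'$ be the span of $S_0,\dots,S_{k-1}$, so that $\dim W'<d$. By induction and (3.4),

$$\|x^0\|^2-\|x^l\|^2\ge\beta_{d-1}\|\Pi_{W'}x^k\|^2+\theta\|A_{S_k}^Tx^k\|^2.$$

Choose $F\subset S_0\cup\dots\cup S_k$ indexing a basis of $W$. Then

$$\|\Pi_Wx^l\|^2\le\|\Pi_Wx^k\|^2\le\chi^2\|A_F^Tx^k\|^2\le\kappa^2\|\Pi_{W'}x^k\|^2+\chi^2\|A_{S_k}^Tx^k\|^2.$$

Since $\beta_d\kappa^2=\beta_{d-1}$ and $\beta_d\chi^2\le\theta$, (3.5) follows. In particular, if $x^0\in W$, then $\|x^l\|\le q_d\|x^0\|$, where $q_d=(1+\beta_d)^{-1/2}<1$.

*Step 2.* Put $\Gamma_0=0$ and $\Gamma_d=(\Gamma_{d-1}+\|A\|)/(1-q_d)$. We show by induction that a run with $\dim W\le d$ costs at most $\Gamma_d\|x^0\|$. The case $d=0$ is trivial. For $d\ge1$, we may assume that $\dim W=d$. Since the cost depends only on $\Pi_Wx^0$, we may also assume that $x^0\in W$.

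Cut the run into consecutive blocks, ending each block as soon as its span is $W$. The last block may be unfinished. A block without its last step has a span of dimension less than $d$. So each block costs at most $\Gamma_{d-1}+\|A\|$ times the norm of its initial vector. By Step 1, these norms decrease by the factor $q_d$ from one block to the next. Summing the geometric series gives the bound.

*Step 3.* Let $V(x)$ be the supremum of the costs of all runs starting at $x$. This is a seminorm, and $V(x)\le\Gamma_m\|x\|$. Prefixing one step to a run shows that

$$\|DA^Tx\|+V(M_Dx)\le V(x)$$

when $D=I_S$ with $S$ stable. The left side is convex in $D$, so the inequality holds for all $D\in\mathcal D$. Hence $\|D_kA^Te^k\|\le V(e^k)-V(e^{k+1})+V(\xi^k)$. Summation proves the lemma with $\Gamma=\Gamma_m$. ∎

We now construct the approximate orbit. This requires no condition on $\delta$ or $\mu$.

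**Lemma 3.5.** *There are points $\hat y^k\in Q(g(k/\mu))$, with $\hat y^0=0$ and $\|\hat y^k-\mu Y(k/\mu)\|\le C_1\|f\|$, whose defects $\xi^k=\hat y^k+f-A\Psi(\hat y^k)-\hat y^{k+1}$ satisfy*

$$\sum_{k\ge0}\|\xi^k\|\le C_2\|f\|,\qquad C_2=3^n(2+4C_1).$$

*Proof.* For $j<J$, the vector $g_j$ lies in both $N(Y_j)$ and $N(Y_{j+1})$. By Lemma 3.2, there are vectors $z_j^-$ and $z_j^+$ of norm at most $C_1\|g_j\|\le C_1\|f\|$ such that

$$\mu Y_j+z_j^-\in Q(g_j),\qquad\mu Y_{j+1}+z_j^+\in Q(g_j).$$

On $[t_j,t_{j+1})$, let $z(t)$ be the affine interpolation from $z_j^-$ to $z_j^+$. On $[t^*,\infty)$, let $z$ be a constant of norm at most $C_1\|f\|$ with $\mu Y_J+z\in Q(f)$. Because each $Q(g_j)$ is convex,

$$\mu Y(t)+z(t)\in Q(g(t))\qquad\text{for all }t\ge0.$$

Also $z(0)=0$, since $g_0=0$.

Set $\hat y^k=\mu Y(k/\mu)+z(k/\mu)$. From $Y'=f-g$ and $A\Psi(\hat y^k)=g(k/\mu)$ we obtain

$$\xi^k=\int_k^{k+1}\big(g(s/\mu)-g(k/\mu)\big)\,ds-\big(z((k+1)/\mu)-z(k/\mu)\big).$$

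So $\sum_k\|\xi^k\|$ is at most the sum of the total variations of $g$ and $z$. The function $g$ has $J$ jumps, each of size at most $2\|f\|$. The function $z$ has $J$ affine pieces before $t^*$ and at most $J$ jumps, and each of these contributes at most $2C_1\|f\|$. Finally, $J\le3^n$. ∎

**Lemma 3.6.** *Assume (2.5). The convex set*

$$\Omega=\{y:\|A^Ty\|_\infty\le\mu+4\chi\|f\|/\delta\}$$

*consists of stable points. It contains every $y^k$, and it contains $Q(g)$ whenever $\|g\|\le\|f\|$.*

*Proof.* Stability follows from the definition of $L$, and the assertion about $Q(g)$ follows from (3.3).

Let $r^k=f-Au^k=y^{k+1}-y^k$. Suppose that $\|r^k\|\le\|f\|$, as is true for $k=0$. Then $\|Au^k\|\le2\|f\|$, so (3.3) gives $\|A^Ty^k\|_\infty\le\mu+2\chi\|f\|/\delta$. By (2.3) and $\delta\Lambda<2$,

$$\|A^Tr^k\|_\infty\le\sqrt\Lambda\,\|f\|\le\chi\Lambda\|f\|\le2\chi\|f\|/\delta.$$

Hence $y^k,y^{k+1}\in\Omega$. By Lemma 3.3,

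$$r^{k+1}=r^k-A\big(\Psi(y^{k+1})-\Psi(y^k)\big)=M_Dr^k$$

for some $D\in\mathcal D$. So $\|r^{k+1}\|\le\|f\|$, which completes the induction. ∎

*Proof of Theorem 2.4.* By (2.3), $L\ge\chi^{-2}$. Hence $0<\theta\le1/L\le\chi^2$ and $\rho\in[0,1)$. The number $L$ is one of the finitely many values $\|A_S\|^2$ below $2/\delta$, so constants depending on $L$ can be bounded in terms of $A$ and $\delta$. We need only the following consequence of Lemma 3.6.

**(S)** If $\|y^k-\hat y^k\|\le C_2\|f\|$, $y\in Q(g(k/\mu))$ and $\|y-y^k\|\le C_2\|f\|$, then all points of $[y^k,y]$ are stable.

*Part (i).* Let $e^k=y^k-\hat y^k$. Suppose that $\|e^k\|\le\sum_{i<k}\|\xi^i\|$, as is true for $k=0$. By (S) and Lemma 3.3, there is $D_k\in\mathcal D$ with

$$u^k-\Phi_\mu(g(k/\mu))=\Psi(y^k)-\Psi(\hat y^k)=\delta D_kA^Te^k,\qquad e^{k+1}=M_{D_k}e^k+\xi^k.$$

By (3.4), the assumed bound passes from $k$ to $k+1$. These relations therefore hold for all $k$, and

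$$\|e^k\|\le C_2\|f\|,\qquad\|y^k-\mu Y(k/\mu)\|\le(C_1+C_2)\|f\|.\tag{3.6}$$

Lemma 3.4 now gives

$$\sum_{k\ge0}\|u^k-\Phi_\mu(g(k/\mu))\|\le C_3\|f\|,\qquad C_3=\delta\Gamma C_2.\tag{3.7}$$

*Contraction on one piece of the flow.* Fix $1\le j\le J$. Since $\|R_j\|<\|f\|$, the vector $w=\Phi_\mu(g_j)$ is nonzero. Let $\omega_j$ be the smallest modulus of its nonzero entries. Let $\bar y^k$ be the point of $Q(g_j)$ nearest to $y^k$, and put $d_k=\|y^k-\bar y^k\|$. Since $T_\mu$ is nonexpansive,

$$\|u^k-w\|\le\delta\|A\|d_k.\tag{3.8}$$

If $\|u^k-w\|<\omega_j$, then $u^k$ has the signs of $w$ on the support of $w$. In that case $\operatorname{dist}(A^Ty^k,B(g_j))=\|u^k-w\|/\delta$, and (3.2) yields

$$d_k\le\chi\|u^k-w\|/\delta.\tag{3.9}$$

Call $k$ *regular* if $k/\mu\in[t_j,t_{j+1})$ and $\bar y^k+R_j\in Q(g_j)$. For regular $k$ we have $d_k\le\|e^k\|\le C_2\|f\|$. So (S) and Lemma 3.3 give $D\in\mathcal D$ with

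$$u^k-w=\delta DA^T(y^k-\bar y^k),\qquad y^{k+1}-(\bar y^k+R_j)=M_D(y^k-\bar y^k).$$

If also $\|u^k-w\|<\omega_j$, then (3.4) and (3.9) imply

$$d_{k+1}^2\le d_k^2-\theta\delta^{-2}\|u^k-w\|^2\le\rho^2d_k^2.\tag{3.10}$$

Put $b_j=\kappa C_3\|f\|/\omega_j$. Suppose that all integers from $k_1$ to $k$ are regular, and that $k\ge k_1+b_j$. By (3.7), some $k_0$ among $k_1,\dots,k_1+\lfloor b_j\rfloor$ satisfies $\|u^{k_0}-w\|<\omega_j/\kappa$. Then $\delta\|A\|d_{k_0}<\omega_j$ by (3.9). Applying (3.8) and (3.10) alternately from $k_0$ onward gives $d_k\le\rho^{k-k_0}d_{k_0}$. Therefore

$$\|u^k-w\|\le\omega_j\,\rho^{\,k-k_1-b_j}.\tag{3.11}$$

*Part (ii).* For $j=J$ we have $R_J=0$, $w=u_\mu^*$ and $\omega_J=\omega$. Every $k\ge k_1=\lceil t^*\mu\rceil$ is regular. By (3.3), $1\le\chi\|f\|/\omega$, so

$$k_1+b_J\le t^*\mu+(\chi+\kappa C_3)\|f\|/\omega.$$

Now (3.11) gives (ii), and in particular $u^k\to u_\mu^*$.

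For the rest of the proof, assume that $\mu\delta\ge\chi\|f\|/\tau_0$. Since $\|g(t)\|\le\|f\|$, Lemma 3.2 gives $\Phi_\mu(g(t))=U(t)$.

*Part (iii).* The upper bound on $K(\varepsilon)$ follows from (ii). For the lower bound, we claim that $\|U(t_j)-u_1\|\ge\omega$ for $j<J$. Otherwise $U(t_j)$ would have the signs of $u_1$ on the support of $u_1$. By (2.4), this would give $f=Au_1\in N(Y_j)$ and hence $R_j=0$, a contradiction.

So every integer $k$ with $K(\varepsilon)\le k<t^*\mu$ contributes at least $\omega-\varepsilon\ge\omega/2$ to the sum (3.7). It follows that $t^*\mu-K(\varepsilon)\le2C_3\|f\|/\omega$.

*Part (iv).* For $k\le\mu t_1$ we have $y^k=kf$ and $u^k=0$, which settles the case $j=0$. Let $1\le j<J$. Let $\gamma_j$ be the smallest nonzero value of $|\langle a_i,R_j\rangle|$, and put

$$h_j=\|A\|(C_1+2C_2+1)\|f\|/\gamma_j.$$

We show that every $k\in[\mu t_j+h_j,\mu t_{j+1}-h_j]$ is regular.

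Both points $\mu Y(k/\mu)\pm h_jR_j$ lie in $\mu P$. For an index $i$ with $\langle a_i,R_j\rangle\ne0$, this gives $|\langle a_i,\mu Y(k/\mu)\rangle|\le\mu-h_j\gamma_j$. By (3.6) and $d_k\le\|e^k\|$, the points $\bar y^k$ and $\bar y^k+R_j$ lie within $(C_1+2C_2+1)\|f\|$ of $\mu Y(k/\mu)$. So the $i$th entry of $\Psi$ vanishes at both points. For an index with $\langle a_i,R_j\rangle=0$, the $i$th entries at the two points are trivially equal. Hence $\Psi(\bar y^k+R_j)=\Psi(\bar y^k)$, and $k$ is regular.

The numbers $h_j$ and $b_j$ are bounded in terms of $A$, $\delta$ and $f$. So (3.11) gives (iv) for any $h>0$ that is at least as large as all the numbers $h_j+b_j+1$. ∎

**Remark 3.7.** The term $\|f\|/\omega$ in (iii) cannot be omitted. Take

$$A=\begin{pmatrix}1&-1/2&0\\0&1/2&0\end{pmatrix},\qquad f=\begin{pmatrix}1\\s\end{pmatrix},\qquad0<s<1,\qquad\delta=1.$$

Then $\delta\|AA^T\|<2$, $u_1=(1+s,2s,0)^T$ and $\omega=2s$. The flow is $Y(t)=(\min(t,1),st)^T$ until $t^*=3/s$. For integer $\mu\ge1$, induction gives $y^k=(\min(k,\mu+1),sk)^T$ and $u^k(2)=0$ as long as $sk\le3\mu+1$. Hence $K(\omega/2)>t^*\mu+2/\omega$.

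*Proof of Theorem 2.5.* Choose a vertex $Z$ of $P$ such that $S=S(Z)$ satisfies $\|A_S\|^2=\Lambda$. Since $Z$ is a vertex, $G=A_SA_S^T$ is invertible. Let $e$ be a unit vector with $Ge=\Lambda e$. Put $\sigma_i=\langle a_i,Z\rangle\in\{\pm1\}$ for $i\in S$, and

$$\mathcal C=\{f:\sigma_i\langle a_i,G^{-1}f\rangle>0\text{ for all }i\in S\}.$$

This cone is open and contains $GZ$. Choose $c>0$ such that $|\langle a_i,Z\rangle|+c\|a_i\|\|G^{-1}\|<1$ for all $i\notin S$.

Let $f\in\mathcal C$ with $\|f\|\le c\mu\delta$, and put $y^*=\mu Z+G^{-1}f/\delta$. Then $\sigma_i\langle a_i,y^*\rangle>\mu$ for $i\in S$, and $|\langle a_i,y^*\rangle|<\mu$ for $i\notin S$. Hence $\Psi(y^*)=I_SA^TG^{-1}f$ and $A\Psi(y^*)=f$. In a neighborhood of $y^*$, iteration (2.1) reads

$$y^{k+1}-y^*=(I-\delta G)(y^k-y^*).\tag{3.12}$$

Suppose that $\{u^k\}$ converges. Then $\{y^k\}$ is bounded by (3.3). Its increments $f-Au^k$ converge, so their limit is zero. By (3.1), $u^k\to\Psi(y^*)$. The entries of this limit on $S$ are nonzero, so $A_S^Ty^k\to A_S^Ty^*$, and therefore $y^k\to y^*$. Since $|1-\delta\Lambda|\ge1$, equation (3.12) forces

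$$\langle e,y^k-y^*\rangle=0\qquad\text{for all large }k.\tag{3.13}$$

It remains to show that (3.13) is exceptional. Fix $k$ and the sign patterns of $u^0,\dots,u^{k-1}$, with supports $S_0,\dots,S_{k-1}$. For all $f$ producing these patterns, $y^k=H_k(\delta)f+b$, where $b$ does not depend on $f$ and

$$H_0=0,\qquad H_{i+1}(\delta)=(I-\delta A_{S_i}A_{S_i}^T)H_i(\delta)+I.$$

The equation in (3.13) becomes

$$\delta\Lambda\langle e,H_k(\delta)f\rangle-\langle e,f\rangle=\delta\Lambda\langle e,\mu Z-b\rangle.\tag{3.14}$$

The left side is a linear form in $f$, whose value at $f=e$ is $\delta\Lambda\langle e,H_k(\delta)e\rangle-1$. This is a polynomial in $\delta$, and it is nonzero because it equals $-1$ at $\delta=0$.

Let $E$ be the set of real roots of these polynomials, over all $k$ and all finite sequences of supports. It is countable and depends only on $A$ and our choice of $e$. For $\delta\notin E$, each equation (3.14) defines a hyperplane. So the data under consideration for which $\{u^k\}$ converges lie in countably many hyperplanes, and they form a null set. ∎

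Theorem 2.5 concerns a step size that works for data in all directions. For one given $f$, it is enough to control the faces that the flow visits.

**Theorem 3.8.** *Let $\Lambda_f=\max_{0\le j\le J}\|A_{S(Y_j)}\|^2$, so that $\Lambda_f\le\Lambda$, and assume that $\delta<2/\Lambda_f$. Then there is $\mu_0=\mu_0(A,\delta,f)$ such that, for $\mu\ge\mu_0$, all conclusions of Theorem 2.4 hold with $L=\Lambda_f$.*

*Proof.* Since $S(Y_1)\ne\emptyset$, (2.3) gives $L\ge\chi^{-2}$. Thus it suffices to verify (S).

For $t_j<t<t_{j+1}$ we have $S(Y(t))\subset S(Y_j)$, because an affine function with values in $[-1,1]$ that equals $\pm1$ at an interior point is constant. The path $Y([0,t^*])$ is compact, and each of its points covers an open ball around itself. So there is $\eta>0$ such that $\|A_{S(y)}\|^2\le\Lambda_f$ for every $y$ at distance at most $\eta$ from the path. Take

$$\mu_0=\max\Big\{\frac{(C_1+2C_2)\|f\|}\eta,\ \frac{\chi\|f\|}{\delta\tau_0}\Big\}.$$

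Under the hypotheses of (S), the segment $[y^k,y]$ lies in the closed ball of radius $(C_1+2C_2)\|f\|\le\mu\eta$ around $\mu Y(k/\mu)$. All points of this ball are stable. ∎
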